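\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\Pr}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Var}{Var}

\title{Statistical limits of clustering in sparse\\ tensor block models of arbitrary shape}
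\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modes of a data tensor often have very different sizes, and a small mode may be clusterable even when most indices of a large mode never occur in the data. This paper determines the statistical limits of clustering in sparse tensor block models with any fixed nonnegative core tensor and any growth rates of the dimensions. We give an explicit density threshold for the consistent clustering of each mode. Outside the critical windows of the larger modes, we also find the optimal misclassification exponent and the exact recovery threshold, with sharp constants. The exponent is a Chernoff--Hellinger divergence summed over certain trees of nonzero entries. Trees with one edge give the classical divergence and its aggregated versions, and trees with two edges correspond to Gram matrices, but arbitrarily large trees are needed already for tensors of order three. The lower bound is based on an exact elimination of the modes from the largest to the smallest, and the upper bound on aggregation with data-dependent weights.
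\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}
In multiway clustering one observes an array of size $n_1\times\dots\times n_d$ and looks for groups of similar indices along each mode. Such arrays are rarely close to cubical. A table of counts may record a very large number of users, a moderate number of items, and a few contexts.

A basic model for such data has independent Bernoulli or Poisson entries with means $\rho\,\cS_{z_1(i_1)\dots z_d(i_d)}$. Here $z_1,\dots,z_d$ are the cluster membership vectors, $\cS$ is a fixed core tensor, and the density $\rho$ tends to zero. When all dimensions are of order $n$, the statistical theory is well understood. Consistency starts at $\rho\asymp n^{-(d-1)}$, and the optimal accuracy is that of an oracle who classifies one index knowing the labels of all others \cite{AS,DW,YP,ZT}.

For unequal dimensions, write $N=n_1\cdots n_d$. The oracle needs $\rho\gg n_k/N$ to cluster mode $k$. V\"alimaa and Leskel\"a \cite{VL} proved that, under additional sparsity and degree conditions, a spectral algorithm is consistent when
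\begin{equation}\label{eq:VL}
 \rho\gg N^{-1/2},
\end{equation}
and that aggregation lowers this requirement if the aggregated core is informative. In general neither condition is the statistical threshold. The oracle is too strong, because the labels of a large mode may be impossible to estimate. Summing over that mode is too crude, because its rare repeated indices may carry all the information about a small mode. The question of this paper is how much can be learned about each mode, for an arbitrary core and an arbitrary shape.

\subsection{Main contributions}
First, we identify the information quantity $I_k$ of the problem. It is a Chernoff--Hellinger divergence summed over trees of nonzero entries, and it is computed recursively from the largest mode down. Provided that no larger mode is at one of its own phase transitions, the optimal misclassification rate of mode $k$ is $e^{-(1+o(1))I_k}$ up to the exact recovery threshold, which is $I_k=\log n_k$. To our knowledge the constant is new already for sparse wide matrices.

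Second, without that proviso, we give a formula for the consistency threshold $\rho_k^*$ of every mode. Up to a constant factor, it is obtained by taking minima and maxima of finitely many monomials in $n_1,\dots,n_d$. Consistency above $\rho_k^*$ requires only moment bounds, which cover the sub-Poisson noise of \cite{VL}.

Third, the formula shows that aggregates and Gram matrices do not exhaust the possibilities. For every $m\ge1$ there is a core for which the first mode of an $n_1\times n\times n$ tensor, $n_1\le n$, has the threshold
\[
 \rho_1^*=\frac{1}{n_1n}\Big(\frac{n_1}{n}\Big)^{1/(2m+1)}.
\]
The information is then carried by trees of $2m+1$ nonzero entries.

\subsection{Related work}
Abbe and Sandon \cite{AS} introduced the Chernoff--Hellinger divergence to characterize exact recovery in graphs. Optimal misclassification rates were found in \cite{YP,ZZ}, and hypergraphs were treated in \cite{DW,ZT}. Han et al.\ \cite{HLWZ} studied the statistical and computational limits for sub-Gaussian tensors.

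The closest results for unequal dimensions concern bipartite graphs. For the symmetric model with two clusters, Florescu and Perkins \cite{FP} located the threshold for beating random guessing, of order $(n_1n_2)^{-1/2}$, by passing to the graph of paths of length two. Their reduction is the simplest instance of our elimination. Ndaoud, Sigalla, and Tsybakov \cite{NST} and Braun and Tyagi \cite{BT} obtained recovery conditions and error exponents up to constant factors. Lei, Zhang, and Zhu \cite{LZZ} found statistical and computational thresholds for multilayer networks. Recent norm bounds for sparse tensors \cite{LP,ZhZ} also have applications to multilayer clustering. These works do not give the threshold for a general core and shape.

\subsection{Organization}
Section~\ref{sec:model} introduces the model and the divergence. Section~\ref{sec:main} presents the algorithm and the main theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses methods and limitations. Section~\ref{sec:proofs} contains the proofs, apart from a combinatorial argument given in Appendix~\ref{app:size}.

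\section{Tensor block model}\label{sec:model}

\subsection{Notation}
We write $[r]=\{1,\dots,r\}$ and denote indicators by $\I$. For nonnegative sequences, $x\ll y$ means $x=o(y)$, $x\lesssim y$ means $x=O(y)$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The symbols $\op$ and $O_\Pr$ have their usual meaning. For $0<s<1$ and $u,v\ge0$, let
\[
 h_s(u,v)=su+(1-s)v-u^sv^{1-s}.
\]
This is positive unless $u=v$. Comparing geometric and harmonic means gives
\begin{equation}\label{eq:h}
 h_s(u,v)\le (u-v)^2/\min(u,v).
\end{equation}

\subsection{Statistical model}
Mode $l\in[d]$ consists of $n_l$ \emph{nodes}, and the modes are ordered so that
\[
 n_1\le n_2\le\dots\le n_d.
\]
To include symmetric tensors, we give mode $l$ a multiplicity $q_l\ge1$, with $q=\sum_lq_l\ge2$. A \emph{cell} is a set containing $q_l$ nodes of each mode $l$. The case $q_1=\dots=q_d=1$ is an ordinary tensor as in \cite{VL}, the case $d=1$ is a uniform hypergraph, and multiplicities $2$ and $1$ give a multilayer network.

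The nodes have independent labels. A node $i$ of mode $l$ has label $z(i)\in[r_l]$, drawn from a distribution $\pi_l$ of full support. The \emph{core} $\cS$ is a function of the labels $z_c$ of a cell $c$, symmetric within each mode, with values in $[0,1]$. Given the labels, the entries $\cY_c$ are independent with
\begin{equation}\label{eq:model}
 \E(\cY_c\mid z)=\rho\,\cS(z_c).
\end{equation}
Unless stated otherwise, they are all Bernoulli or all Poisson. We consider sequences of models with $n_1\to\infty$ and $\rho\to0$. The remaining parameters are fixed, and all parameters are known.

Fix a target mode $k$ with $r_k\ge2$. The \emph{misclassification rate} $\ell_k(\hat z)$ is the fraction of nodes of mode $k$ with $\sigma(\hat z(i))\ne z(i)$, minimized over permutations $\sigma$ of $[r_k]$. An estimator is \emph{weakly consistent} if $\ell_k(\hat z)=\op(1)$, and \emph{strongly consistent} if $\Pr(\ell_k(\hat z)=0)\to1$.

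\subsection{Trees and witnesses}
A \emph{forest} $F$ has finitely many vertices, each with a mode, and edges, each containing $q_l$ vertices of every mode $l$, such that the vertex--edge incidence graph has no cycle. A \emph{tree} is a connected forest with at least one edge. Trees are considered up to isomorphism. A vertex lying in two or more edges is a \emph{joint}. Let $|F|$ be the number of edges and $n_v$ the size of the mode of $v$. The \emph{weight}
\[
 w(F)=\rho^{|F|}\prod_{v\in F}n_v
\]
is the order of the expected number of copies of $F$ in a tensor of density $\rho$.

A \emph{$k$-tree} is a tree whose joints all have modes larger than $k$. Suppose that for every $l>k$ we are given a partition $\cP_l$ of $[r_l]$ into \emph{classes}. Give the vertices of a $k$-tree $T$ independent labels $\zeta_v$, distributed as in the model. The \emph{pattern} $\xi$ records the label $\zeta_v$ for vertices of modes at most $k$, and only the class of $\zeta_v$ for the other vertices. The \emph{kernel} of $T$ at level $k$ is
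\[
 t_T(x)=\E\Big(\prod_{e\in T}\cS(\zeta_e)\Bigm|\xi=x\Big).
\]
A \emph{rooted} $k$-tree has a distinguished vertex of mode $k$. We then write $\xi'$ for the pattern of the other vertices, $t_T^a=t_T(a,\xi')$, and $\aut(T)$ for the number of automorphisms preserving the modes and the root. We say that $T$ \emph{separates} $a,b\in[r_k]$ if $t_T(a,\cdot)\ne t_T(b,\cdot)$. It is a \emph{witness} for $a,b$ if it separates them and no proper subtree containing the root does. The set of witnesses is denoted by $\cW_k(a,b)$.

\subsection{Tree divergence}
Define
\begin{equation}\label{eq:I}
 I_k(a,b)=\sup_{0<s<1}\ \sum_{T\in\cW_k(a,b)}\lambda_T\,\E\,h_s(t_T^a,t_T^b),
 \qquad \lambda_T=\frac{w(T)}{n_k\aut(T)},
\end{equation}
and $I_k=\min_{a\ne b}I_k(a,b)$. The partitions are chosen recursively. The definition of $I_d$ needs none. Mode $l$ is called \emph{noncritical} if each $I_l(a,b)$ tends to $0$ or to $\infty$. In that case we let
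\[
 a\text{ and }b\text{ belong to the same class of }\cP_l
 \quad\Longleftrightarrow\quad I_l(a,b)\to0,
\]
and $I_{l-1}$ is defined in turn. Lemma~\ref{lem:trees} shows that this is an equivalence relation. The class of a node is the part of its label that can be estimated consistently.

All our results can be proved along subsequences, so we assume throughout that the countably many ratios $w(T)/w(T')$ converge in $[0,\infty]$. A witness $T$ for $a,b$ is \emph{leading} if $w(T)\asymp\sup_{W\in\cW_k(a,b)}w(W)$. Let $\cL_k(a,b)$ be the set of leading witnesses, and let $\cL_k$ be the union of these sets over the pairs with $I_k(a,b)\to\infty$. These sets are finite by Lemma~\ref{lem:trees}.

\section{Main results}\label{sec:main}

\subsection{Algorithm}
The estimator first recovers the classes of modes $d,d-1,\dots,k$ by matching tree counts. It then classifies each node of mode $k$ from a weighted sum of its slice. The weights single out the entries that would complete a witness.

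\begin{algo}[Tree-weighted aggregation]\label{alg}
Fix $L\ge4d$ and $\eta>0$. Replace Poisson entries by $\I\{\cY_c>0\}$, and split the nodes of mode $k$ into $L$ nearly equal folds. Let each fold in turn be the \emph{test fold}. Reserve the next $d-k$ folds, in cyclic order, for the modes $l>k$, and call the union of the other folds the \emph{training set}. \emph{Block $l$} is the subtensor obtained by restricting mode $k$ to the fold reserved for $l$, or to the training set if $l=k$. Weights computed with the dimensions of the current block are denoted by $w'$ and $\lambda'$.
\begin{enumerate}
\item \emph{Fitting.} For $l=d,\dots,k$, consider the following colorings $\chi$ of the nodes of block $l$. A mode $m\le l$ is colored arbitrarily by $[r_m]$. A mode $m>l$ is colored by its estimated classes, renamed by any permutation of $\cP_m$. Let
\[
 N_T(\chi,x)=\sum_f\I\{\chi\circ f=x\}\prod_{e\in T}\cY_{f(e)},
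\]
where $f$ ranges over injective mode-preserving maps from the vertices of $T$ to the nodes of the block. Choose $\hat\chi$ minimizing
\[
 \Delta(\chi)=\max_{T,x}\Big|\frac{N_T(\chi,x)}{w'(T)}-\Pr(\xi=x)\,t_T(x)\Big|.
\]
Here patterns and kernels are at level $l$, and $T$ ranges over $\cL_l$ and over single vertices, for which $t_T=1$. Estimate the class of a node $i$ of mode $l$ by the class of $\hat\chi(i)$.

\item \emph{Weighting.} A \emph{column} is a set $j$ of nodes of block $k$ that becomes a cell when a new node of mode $k$ is added. Fix $a<b$. Call $j$ \emph{simple} if adding that cell to the nonzero cells of block $k$ creates exactly one copy of a member of $\cL_k(a,b)$ rooted at the new node. If the copy has shape $T$ and colors $x$ under the last $\hat\chi$, set
\[
 \phi(j)=\phi_T(x)=\log\frac{t_T(a,x)+\eta}{t_T(b,x)+\eta}.
\]
For all other columns set $\phi(j)=0$.

\item \emph{Classification.} At a test node $i$, label $a$ beats $b$ if
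\[
 \sum_j\phi(j)\,\cY_{\{i\}\cup j}>\tau,
 \qquad \tau=\sum_{T\in\cL_k(a,b)}\lambda_T'\,\E(t_T^a-t_T^b),
\]
and otherwise $b$ beats $a$. Assign to $i$ the label that beats all others, or any label if there is none.
\end{enumerate}
Finally, permute the labels of each round to maximize the agreement of its $\hat\chi$ with that of the first round on their common training nodes.
\end{algo}

\subsection{Optimal misclassification rate}

\begin{theorem}[Optimal rate]\label{thm:rate}
Assume that modes $k+1,\dots,d$ are noncritical, and fix $0<\eps<1$.
\begin{enumerate}[(i)]
\item If $I_k\to\infty$, then Algorithm~\ref{alg} with $L$ large and $\eta$ small satisfies
\[
 \Pr\big(\ell_k(\hat z)\le e^{-(1-\eps)I_k}\big)\to1.
\]
\item If $1\ll I_k\le(1-\eps)\log n_k$, then every estimator satisfies
\[
 \Pr\big(\ell_k(\hat z)\ge e^{-(1+\eps)I_k}\big)\to1.
\]
\item If $\liminf I_k<\infty$, then no estimator is weakly consistent.
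\end{enumerate}
In particular, weak consistency is possible if and only if $I_k\to\infty$. Strong consistency is possible if $\liminf I_k/\log n_k>1$, and impossible if $\liminf I_k/\log n_k<1$.
\end{theorem}

\subsection{Density threshold}
For a rooted tree $T$ with root $o$, let
\[
 \theta(T)=\max_{T'}\Big(\prod_{v\in T',\,v\ne o}n_v\Big)^{-1/|T'|},
\]
where $T'$ ranges over the subtrees containing $o$. This is the least density at which every such subtree has weight at least $n_o$. A \emph{plan} is a sequence $\cQ=(\cQ_k,\dots,\cQ_d)$ of partitions of $[r_k],\dots,[r_d]$ in which $\cQ_k$ consists of singletons. Define
\begin{equation}\label{eq:threshold}
 \rho_k^*=\min_{\cQ}\ \max_{l,a,b}\ \inf_T\ \theta(T).
\end{equation}
The maximum is over $l\ge k$ and labels $a,b$ in different classes of $\cQ_l$. The infimum is over rooted $l$-trees that separate $a,b$ when kernels are computed from $\cQ_{l+1},\dots,\cQ_d$, with $\inf\emptyset=\infty$. Thus $\rho_k^*$ does not depend on $\rho$.

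\begin{theorem}[Consistency threshold]\label{thm:threshold}
For every core and all dimensions, the following hold.
\begin{enumerate}[(i)]
\item If $\rho\gg\rho_k^*$, then mode $k$ has a weakly consistent estimator. This remains true for any conditionally independent real entries satisfying \eqref{eq:model} and
\begin{equation}\label{eq:moments}
 \E(|\cY_c|+\cY_c^2\mid z)\le C\rho
\end{equation}
for a constant $C$.
\item If $\rho\ll\rho_k^*$, then no estimator of mode $k$ is weakly consistent.
\end{enumerate}
\end{theorem}

Both \eqref{eq:I} and \eqref{eq:threshold} reduce to finite computations.

\begin{proposition}\label{prop:size}
There is a number $m_0$, depending only on $q$ and $\max_lr_l$, such that every leading witness has at most $m_0$ edges. Theorems~\ref{thm:rate} and~\ref{thm:threshold} remain true when \eqref{eq:I} and \eqref{eq:threshold} are restricted to trees with at most $m_0$ edges.
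\end{proposition}

\section{Examples}\label{sec:examples}

For $d=1$ the only tree is a single edge, and \eqref{eq:I} is the divergence of \cite{AS,ZT}. The first three examples below have $q_1=\dots=q_d=1$. Labels in $\{\pm1\}$ are uniform, and $0<\beta\le1$.

\begin{example}[Wide matrices]\label{ex:matrix}
Let $d=2$ and $\rho n_1\to0$, so that $\cP_2$ has one class. Put $m=\cS\pi_2$ and $\Gamma=\cS\operatorname{diag}(\pi_2)\cS^\top$. If $m_a\ne m_b$, then the only witness is a single edge, and $I_1(a,b)=\rho n_2\sup_sh_s(m_a,m_b)$. If $m_a=m_b$ but rows $a$ and $b$ of $\cS$ differ, then the only witness is the path of length two, and
\[
 I_1(a,b)=\rho^2n_1n_2\sup_s\sum_c\pi_1(c)\,h_s(\Gamma_{ac},\Gamma_{bc}).
\]
For $\cS(x,y)=(1+\beta xy)/2$ and $n_2\gg n_1\log n_1$, the exact recovery threshold is therefore
\begin{equation}\label{eq:bipartite}
 \tfrac14\rho^2n_1n_2\big(1-\sqrt{1-\beta^4}\big)=\log n_1.
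\end{equation}
This supplies the constant in the condition of \cite{NST}.
\end{example}

\begin{example}[The hardest core]
Let $k<d$, and suppose that the slices of $\cS$ along mode $k$ are distinct. Then
\begin{equation}\label{eq:worst}
 \rho_k^*\le\sqrt{n_{d-1}n_d}\,/N.
\end{equation}
Indeed, let $\cQ_d$ have one class, and let the other $\cQ_l$ identify labels with equal slices. Two edges joined in mode $d$ separate any two distinct slices, because distinct vectors give distinct rows of a Gram matrix.

Equality holds for $\cS=(1+\beta x_1\cdots x_d)/2$. To see this, take a plan and the largest $l$ for which $\cQ_l$ has two classes. If $l=d$, the maximum in \eqref{eq:threshold} is at least $n_d/N$. If $l=d-1$, a separating tree needs two edges joined in mode $d$. If $l\le d-2$, removing leaf edges one at a time shows that all kernels at level $l$ are constant. So the spectral threshold \eqref{eq:VL} exceeds the worst statistical threshold by exactly the factor $\sqrt{n_1\cdots n_{d-2}}$.
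\end{example}

\begin{example}[Large witnesses]
Consider an $n_1\times n\times n$ tensor. Let the labels $x,y$ of modes $2$ and $3$ be uniform on $m+1$ real points with mean zero, and let $p$ be the monic orthogonal polynomial of degree $m\ge1$ for this distribution. For small $\beta$, set
\[
 \cS(\pm1,x,y)=\tfrac12+\beta\big(x+y\pm p(x)p(y)\big).
\]
Let $\cQ_2$ and $\cQ_3$ have one class each. The kernels of a rooted tree differ by $2\beta\,\E[p(x)f(x)]\,\E[p(y)g(y)]$, where $f$ and $g$ are the averaged products over the parts hanging from the root edge. A part with $j<m$ edges gives a polynomial of degree at most $j$, since by induction each of its top edges contributes an affine factor. Such a polynomial is orthogonal to $p$. On the other hand, $m$ pendant edges give $(\frac12+\beta x)^m$, which is not. The smallest separating tree thus has $2m+1$ edges. A tree with $j$ edges has $\theta=(n_1n)^{-1}(n_1/n)^{1/j}$, and every other plan costs at least $(n_1n)^{-1}$. This gives the threshold stated in the introduction.
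\end{example}

\begin{example}[Multilayer networks]
Consider $m$ undirected graphs on $n$ nodes with $\cS=(1+\beta x_1x_2y)/2$, where $y$ is the label of the layer. For $m\le n$ the threshold for clustering the nodes is $1/(nm)$, in agreement with \cite{LZZ}. For $m\ge n$ it is $(n^3m)^{-1/2}$. When $\rho n^2\to0$, the only witness consists of two edges in one layer, and the exponent is $\frac18\rho^2n^3m(1-\sqrt{1-\beta^4})$.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{Clustering}
Our results are statistical. The fitting step is an exhaustive search, and the lower bounds of \cite{Kun,LZZ} suggest that it cannot always be made efficient. The other steps take polynomial time. Moreover, the proof needs only that the set searched contains a coloring with $\Delta=\op(1)$, and by \eqref{eq:counts} a suitably permuted weakly consistent estimate is such a coloring. In Example~\ref{ex:matrix}, the spectral algorithm of \cite[Theorem~3.1]{VL} is weakly consistent for distinct rows when $\max\{(n_1n_2)^{-1/2},\,n_2^{-1}\log n_1\}\ll\rho\ll n_1^{-1}n_2^{-\delta}$ for some $\delta>0$. Hence \eqref{eq:bipartite} is attained in polynomial time when $n_2\ge n_1^{1+\eps}$.

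We do not treat unknown or varying cores, or growing numbers of clusters. Theorem~\ref{thm:rate} also leaves open the exponent when a larger mode is critical. That case includes partial recovery in block models of bounded average degree.

\subsection{Proof techniques}
Refining a rough estimate by likelihood ratio tests is a standard route to optimal rates \cite{AS,GMZZ}. The lower bound for a single test is due to Shannon, Gallager, and Berlekamp \cite{SGB}. Confining information to the components of a subcritical random graph is the idea of information percolation \cite{AB,PW}. In our setting the hypergraph of nonzero cells may have very large degrees in the small modes, so it is far from subcritical. We therefore percolate one mode at a time, and only through those components whose distribution still depends on an unrevealed label. The comparison of labels through rooted trees is related to color refinement \cite{Dvo}.

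\section{Proofs}\label{sec:proofs}

Section~\ref{sec:det} studies the weights of trees, and Section~\ref{sec:counts} analyzes the fitting step. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorem~\ref{thm:rate}, and Section~\ref{sec:thr} proves Theorem~\ref{thm:threshold}. Until Section~\ref{sec:thr}, modes $k+1,\dots,d$ are noncritical.

\subsection{Deterministic analysis}\label{sec:det}
Cutting a tree at all joints of modes at most $l$ splits it into $l$-trees, called its \emph{$l$-pieces}. For $l>k$, an $l$-tree is \emph{sensitive} if one of its subtrees, suitably rooted, is a witness for two labels in the same class of $\cP_l$. For an insensitive $l$-tree, the level-$l$ kernels of all subtrees depend on the labels of mode $l$ only through their classes.

A $k$-tree is \emph{admissible} if, for every $l>k$, each $l$-piece containing a joint of mode $l$ is sensitive. Equivalently, the only admissible $d$-tree is a single edge, and an admissible $(l-1)$-tree either is an admissible $l$-tree or is glued in mode $l$ from sensitive admissible $l$-trees $T_1,\dots,T_m$. In the latter case
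\begin{equation}\label{eq:glue}
 \frac{w(T)}{n_l}=\prod_{j=1}^m\frac{w(T_j)}{n_l}.
\end{equation}

\begin{lemma}\label{lem:trees}
The following statements hold.
\begin{enumerate}[(i)]
\item Every witness at level $k$ is admissible.
\item If $T'$ is a proper subtree of an admissible $k$-tree $T$, then $w(T)\ll w(T')$.
\item Every nonempty family $\cT$ of admissible $k$-trees, rooted or not, has a finite subfamily $\cT_0$ such that, for every constant $C$,
\[
 \sum_{T\in\cT\setminus\cT_0}C^{|T|}w(T)\ll\max_{T\in\cT_0}w(T).
\]
\item The set $\cL_k(a,b)$ is finite, and $I_k(a,b)\asymp\sup_{W\in\cW_k(a,b)}w(W)/n_k$. Restricting \eqref{eq:I} to leading witnesses changes it by a factor $1+o(1)$.
\item If mode $k$ is noncritical, then $I_k(a,b)\to0$ if and only if no member of $\cL_k$ separates $a,b$. In particular, this is an equivalence relation.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $k$. Parts (i)--(iii) are trivial for $k=d$.

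(i) Suppose that an insensitive $l$-piece $P$ of a witness $T$ contains a joint $v$ of mode $l$. Let $T_1$ be the branch of $T$ at $v$ that contains $P$, and let $T_2$ consist of the other edges. Given $\xi$ and $\zeta_v$, the products of $\cS$ over $T_1$ and $T_2$ are independent. The conditional mean of the first is an average of the product of the level-$l$ kernels of the $l$-pieces of $T_1$. Only $P$ contains $v$, so this mean depends on $\zeta_v$ only through its class. Hence $t_T=t_{T_1}t_{T_2}$. The root lies in exactly one of $T_1,T_2$, and that subtree must separate. This contradicts minimality.

(ii) Let $l=k+1$. A sensitive admissible $l$-tree $P$ contains a witness $W$ for a pair with $I_l(a,b)\to0$. The term of $W$ in \eqref{eq:I} at $s=1/2$ is a positive constant times $w(W)/n_l$. By induction,
\begin{equation}\label{eq:light}
 w(P)\lesssim w(W)\ll n_l.
\end{equation}
If $T$ is an $l$-tree, the claim is the induction hypothesis. Otherwise, compare \eqref{eq:glue} with the corresponding product for $T'$. Each factor is kept, removed, or replaced by the factor of a proper subtree, and at least one is not kept. The claim follows from \eqref{eq:light} and induction.

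(iii) We claim that there are finitely many positive sequences $\delta_1,\dots,\delta_p\to0$ and positive integers $g_1,\dots,g_p$ with the following property. Every admissible $k$-tree can be assigned a vector $\alpha(T)\in\mathbb Z_{\ge0}^p$ such that
\[
 w(T)=w_0\prod_i\delta_i^{\alpha_i(T)},\qquad |T|=1+\sum_ig_i\alpha_i(T),
\]
where $w_0$ is the weight of one edge. At level $d$, take $p=0$. Assume the claim at level $l=k+1$. By Dickson's lemma, every subset of $\mathbb Z_{\ge0}^p$ has finitely many coordinatewise minimal elements. So there are finitely many sensitive admissible $l$-trees $P_j$ such that every other one has $\alpha(P)\ge\alpha(P_j)$ for some $j$. Add the sequences $w(P_j)/n_l$, which vanish by \eqref{eq:light}, together with the integers $|P_j|$. Then \eqref{eq:glue} proves the claim at level $k$.

Now apply Dickson's lemma to $\cT$. There are finitely many $T_j\in\cT$ such that each $T\in\cT$ satisfies $w(T)\le w(T_j)\delta^{|T|-|T_j|}$ for some $j$, where $\delta=\max_i\delta_i^{1/g_i}\to0$. Let $\cT_0$ contain the members with at most $\max_j|T_j|$ edges. This suffices, because the number of rooted trees grows at most exponentially in the number of edges.

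(iv) Apply (iii) to $\cW_k(a,b)$, using $0<\E h_s(t_T^a,t_T^b)\le1$ and the convergence of the ratios of weights.

(v) If $I_k(a,b)\to\infty$, then $\cL_k$ contains a witness for $a,b$. Conversely, if $T\in\cL_k$ separates $a,b$, then it contains a witness $W$ for them, and $w(W)\gtrsim w(T)\gg n_k$ by (i), (ii), and (iv).
\end{proof}

We record two consequences. For $l>k$, part (iii) and \eqref{eq:light} give
\begin{equation}\label{eq:subcritical}
 \sum_{\text{sensitive admissible $l$-trees }T}C^{|T|}w(T)\ll n_l.
\end{equation}
Next, let $\mathcal D$ be the family of rooted admissible $k$-trees containing a witness for $a,b$ with the same root. Every fixed member of $\mathcal D\setminus\cL_k(a,b)$ has weight $o(n_kI_k(a,b))$, by (ii) and (iv). Hence (iii) gives
\begin{equation}\label{eq:remainder}
 \sum_{T\in\mathcal D\setminus\cL_k(a,b)}C^{|T|}\frac{w(T)}{n_k}=o(I_k(a,b)).
\end{equation}

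\subsection{Concentration of tree counts}\label{sec:counts}
In this subsection we assume only \eqref{eq:moments} and that the conditional means are $(1+o(1))\rho\,\cS(z_c)$, uniformly in $c$. This covers binarized Poisson entries.

\begin{lemma}\label{lem:count}
Condition on the labels. Let $F$ be a fixed forest all of whose subtrees have weight $\gg n_l$. For a function $g$ of injective mode-preserving maps $f$, let $N_F(g)=\sum_fg(f)\prod_{e\in F}\cY_{f(e)}$. For any deterministic family $\mathcal G$ of $e^{O(n_l)}$ functions bounded by $1$,
\[
 \E\max_{g\in\mathcal G}|N_F(g)-\E N_F(g)|\ll w(F).
\]
\end{lemma}

\begin{proof}
Tag each node independently with a uniformly random vertex of $F$, and retain the maps for which $f(v)$ has tag $v$ for all $v$. Every injective map is retained with the same constant probability. By Jensen's inequality, it suffices to bound the retained sum uniformly over fixed tags. Different edges of $F$ now use disjoint sets of cells.

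Replace the entries by their means one edge at a time. This writes the centered sum as $|F|$ terms of the form $\sum_c(\cY_c-\E\cY_c)W_c(g)$. Here $c$ ranges over the cells available to one edge $e$, and the coefficients $W_c(g)$ are independent of those cells. We have $|W_c(g)|\le\bar W_c$, where $\bar W_c$ is obtained by replacing $g$ with $1$ and each entry or mean with $|\cY|+\E|\cY|$. Symmetrization and the maximal inequality for Rademacher sums bound the expected maximum of this term by a constant times
\[
 \Big(n_l\sum_c\E\cY_c^2\;\E\bar W_c^2\Big)^{1/2}.
\]
Expand $\bar W_c^2$ as a sum over pairs of maps. The pairs agreeing exactly on a vertex set $U\supset e$ contribute $O(w(F)^2/w(F[U]))$ to the sum over $c$, where $F[U]$ is the induced forest. Its component containing $e$ has weight $\gg n_l$, and its other components eventually have weight at least one. The displayed quantity is therefore $o(w(F))$.
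\end{proof}

Consider step 1 of Algorithm~\ref{alg} at level $l$. Let $f$ send the vertices of $T$ to independent uniform nodes of block $l$ of the appropriate modes. Write $\E_f$ for the average over $f$, and $X$ for the true pattern of $f$.

\begin{lemma}\label{lem:fit}
Assume $I_k\to\infty$. For each $l\ge k$, the estimated classes of mode $l$ agree with the true classes, up to a permutation $\sigma_l$, on all but $\op(n_l)$ nodes of block $l$. Moreover, at level $k$, for all $T\in\cL_k$ with root $o$, all $a\in[r_k]$, and all $x$,
\begin{equation}\label{eq:calibration}
 \E_f\Big(\I\{(\hat\chi\circ f)'=x\}\prod_{e\in T}\cS(z_{f(e)})\Bigm|z(f(o))=a\Big)
 =\Pr(\xi'=x)\,t_T(\sigma_k(a),x)+\op(1).
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction on $l$. The label frequencies in every block converge in probability to the distributions $\pi_m$. Condition on the labels and on the blocks $m>l$, which are disjoint from block $l$. There are $e^{O(n_l)}$ colorings, since $n_m\le n_l$ for $m\le l$. By Lemma~\ref{lem:trees}, every subtree of a member of $\cL_l$ has weight $\gg n_l$. Noninjective maps form a fraction $O(1/n_1)$ of all maps. Hence Lemma~\ref{lem:count} gives, uniformly in $\chi$,
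\begin{equation}\label{eq:counts}
\begin{split}
 \frac{N_T(\chi,x)}{w'(T)}
 &=\E_f\Big(\I\{\chi\circ f=x\}\prod_e\cS(z_{f(e)})\Big)+\op(1)\\
 &=\E_f\big(\I\{\chi\circ f=x\}\,t_T(X)\big)+\op(1).
\end{split}
\end{equation}
The second equality holds because, in each mode $m>l$, the color is a function of the true class outside $\op(n_m)$ nodes. It also holds conditionally on the label of the root.

The coloring with the true labels and correctly named classes has $\Delta=\op(1)$, and hence so does $\hat\chi$. Put $\hat X=\hat\chi\circ f$. The single vertices in $\Delta$ ensure that the distribution of $\hat X$, like that of $X$, converges to the distribution of $\xi$. Multiplying \eqref{eq:counts} by $t_T(x)$ and summing over $x$ gives $\E_ft_T(X)t_T(\hat X)=\E t_T(\xi)^2+\op(1)$. Therefore
\begin{equation}\label{eq:L2}
 \E_f\big(t_T(X)-t_T(\hat X)\big)^2=\op(1),\qquad T\in\cL_l.
\end{equation}

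Choose $\gamma\to0$ so slowly that these errors are $\op(\gamma)$. Call $(a,a^*)$ \emph{frequent} if at least a fraction $\gamma$ of the nodes of mode $l$ in the block have label $a$ and color $a^*$. Since $f(o)$ is independent of the rest of $f$, frequent pairs satisfy
\begin{equation}\label{eq:frequent}
 \E_f\big(t_T(a,X')-t_T(a^*,\hat X')\big)^2=\op(1).
\end{equation}
With probability tending to one, it follows for any two frequent pairs $(a,a^*)$ and $(b,b^*)$ that $T$ separates $a,b$ if and only if it separates $a^*,b^*$. By Lemma~\ref{lem:trees}(v), $a,b$ then share a class if and only if $a^*,b^*$ do. Every label and every color occurs in a frequent pair. So the frequent pairs induce a permutation $\sigma_l$ of the classes, and they cover all but $O(\gamma n_l)$ nodes.

At level $k$ the classes are singletons, so each $(a,\sigma_k(a))$ is frequent. Now \eqref{eq:calibration} follows from \eqref{eq:frequent} and the conditional form of the second equality in \eqref{eq:counts}.
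\end{proof}

Any two training sets share at least $L/2$ folds. Hence the last step of Algorithm~\ref{alg} aligns the permutations $\sigma_k$ of all rounds with probability tending to one. Every node belongs to some training set. Thus, when $I_k\to\infty$, fitting and alignment alone give a weakly consistent estimator under \eqref{eq:moments}.

\subsection{Proof of Theorem~\ref{thm:rate}(i)}\label{sec:upper}
Fix a round and a pair $a<b$, and write $I=I_k(a,b)$ and $\cL=\cL_k(a,b)$. For $T\in\cL$, let $T^-$ be the forest obtained by deleting the root and its edge while keeping all other vertices. Then $w(T^-)=w(T)/(\rho n_k)\asymp I/\rho$. An embedding of $T^-$ into the nonzero cells of block $k$ determines a column. Each copy of $T$ created by a column corresponds to $\aut(T)$ embeddings.

We first discard the columns that create two different copies, of shapes $T_1,T_2\in\cL$. The common vertices and edges of the copies form a forest $F$ containing the root edge. Its root component is a proper subtree of $T_1$ or $T_2$, so Lemma~\ref{lem:trees}(ii) gives $w(F)\gg n_kI$. The expected number of such pairs is at most a finite sum of terms of order
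\[
 \frac{w(T_1)w(T_2)}{\rho n_k\,w(F)}\ll\frac I\rho.
\]
Hence only $\op(I/\rho)$ embeddings have a column that is not simple.

Apply Lemma~\ref{lem:count} to $T^-$, uniformly over colorings. The function $g$ is the indicator of a color pattern times the value of $\cS$ on the deleted edge, for a given root label. Together with \eqref{eq:calibration}, this gives the following for any fixed function $\psi$ with $\psi(0)=0$. Simultaneously for all test nodes $i$, with $c=\sigma_k(z(i))$,
\begin{equation}\label{eq:mgf}
 \sum_j\E(\cY_{\{i\}\cup j}\mid z)\,\psi(\phi(j))
 =\sum_{T\in\cL}\lambda_T'\,\E\big[t_T^c\,\psi(\phi_T(\xi'))\big]+\op(I).
\end{equation}

Given the labels and all blocks of the round, the entries $\cY_{\{i\}\cup j}$ are independent and binary. A binary variable $Y$ satisfies $\log\E e^{uY}\le(e^u-1)\E Y$. If $c=b$, then by Chernoff's bound and \eqref{eq:mgf}, the logarithm of the conditional probability that $a$ beats $b$ is at most
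\[
 \sum_{T\in\cL}\lambda_T'\,\E\big[-s(t_T^a-t_T^b)+t_T^b(e^{s\phi_T}-1)\big]+\op(I).
\]
If $c=a$, the corresponding bound for the opposite outcome is
\[
 \sum_{T\in\cL}\lambda_T'\,\E\big[(1-s)(t_T^a-t_T^b)+t_T^a(e^{-(1-s)\phi_T}-1)\big]+\op(I).
\]
For fixed $s\in(0,1)$, both brackets tend to $-h_s(t_T^a,t_T^b)$ as $\eta\to0$, including at patterns where a kernel vanishes. Moreover, $\lambda_T'/\lambda_T=1-O(1/L)$ and $\lambda_T\asymp I$. Since the ratios of weights converge, a fixed $s$ nearly attains the supremum in \eqref{eq:I}. For small $\eta$ and large $L$, both bounds are thus at most $-(1-\eps/2)I$ with probability tending to one.

On the event that this holds for all pairs, each test node is misclassified with conditional probability at most $r_ke^{-(1-\eps/2)I_k}$. Markov's inequality, a union bound over the $L$ rounds, and the alignment of the rounds complete the proof. \qed

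\subsection{Proof of Theorem~\ref{thm:rate}(ii)--(iii)}\label{sec:lower}
Along a subsequence, a fixed pair $a\ne b$ satisfies $I:=I_k(a,b)=I_k$, and either $I$ is bounded or $1\ll I\le(1-\eps)\log n_k$. Write $\cL=\cL_k(a,b)$.

\paragraph{Revealing a mask.}
Fix a constant $K\ge2$. Independently of the labels, place $G_c$ \emph{points} in each cell $c$. The $G_c$ are independent with mean $K\rho$, and are Bernoulli or Poisson according to the model. Give each point of $c$ an independent binary \emph{mark} with mean $\cS(z_c)/K$. The sums of the marks in the cells have the distribution of $\cY$. We may therefore let the estimator see $G$ and all marks.

For an $l$-tree $T$ with a level-$l$ pattern $x$, define a distribution of marks by
\[
 p_T(y\mid x)=\E\Big(\prod_{e\in T}\Big(\frac{\cS(\zeta_e)}K\Big)^{y_e}\Big(1-\frac{\cS(\zeta_e)}K\Big)^{1-y_e}\Bigm|\xi=x\Big).
\]
Expanding the product expresses $p_T$ as a linear combination of products of kernels of vertex-disjoint subtrees. The kernel of $T$ itself has coefficient $\pm K^{-|T|}$. This has two consequences.
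\begin{enumerate}[(a)]
\item Switching a vertex of mode $l$ between two labels leaves $p_T$ unchanged, unless $T$ contains a witness for these labels rooted at that vertex.
\item If $T$ is a witness for $a,b$, then $p_T(y\mid a,x)-p_T(y\mid b,x)=\pm K^{-|T|}(t_T(a,x)-t_T(b,x))$.
\end{enumerate}

An \emph{occurrence} of $T$ is a mode-preserving map $f$ from vertices to nodes, possibly noninjective, together with distinct points, one in the cell $f(e)$ for each edge $e$. The expected number of occurrences is at most $K^{|T|}w(T)$. Prescribing the image of a vertex $v$, or identifying it with another vertex, divides this bound by $n_v$.

\paragraph{Eliminating the larger modes.}
For $l=d,\dots,k$ we partition the points into \emph{$l$-components}, each an occurrence of an admissible $l$-tree. The $d$-components are the single points. To pass from $l$ to $l-1$, form a bipartite multigraph between the sensitive $l$-components and the nodes of mode $l$, with one link for each vertex of mode $l$. The expected number of cycles in it, on the event that the earlier steps succeeded, is at most
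\[
 \sum_{m\ge1}\Big(\sum_T(q|T|)^2K^{|T|}\frac{w(T)}{n_l}\Big)^m=o(1).
\]
Here $T$ ranges over sensitive admissible $l$-trees, and we used \eqref{eq:subcritical}. If there is no cycle, glue the sensitive components at their common nodes of mode $l$, and leave the insensitive components as they are. The results are occurrences of admissible $(l-1)$-trees. The construction depends only on $G$ and succeeds with probability tending to one. From now on we work on this event.

Let $\mathcal F_l$ be generated by $G$, the labels of modes at most $l$, and the classes of the other modes. We claim that
\begin{equation}\label{eq:factor}
 \Pr(\text{marks}=y\mid\mathcal F_l)=\prod_{\text{$l$-components }C}p_C(y_C\mid x_C),
\end{equation}
where $x_C$ is the true pattern of $C$. This is clear for $l=d$. To pass to $l-1$, we average over the labels of mode $l$, which are independent given $\mathcal F_{l-1}$. By (a), the factors of insensitive components do not depend on these labels beyond their classes. The other factors split into the groups that were glued, and different groups involve disjoint sets of nodes of mode $l$. Averaging over a group gives the factor of the glued tree. This proves \eqref{eq:factor}.

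\paragraph{Independent testing problems.}
Let $B$ be a fixed set of $\lfloor\gamma n_k\rfloor$ nodes of mode $k$. We take $\gamma=I^{-2}$ if $I\to\infty$, and a small constant $\gamma$ if $I$ is bounded. Call $i\in B$ \emph{hidden} if $z(i)\in\{a,b\}$. Let $\mathcal R$ reveal the set of hidden nodes and all variables generating $\mathcal F_k$ except the hidden labels.

A $k$-component \emph{depends on $i$} if it contains a witness for $a,b$ rooted at a vertex mapped to $i$. Call $i\in B$ \emph{isolated} if each component depending on $i$ has only one vertex mapped into $B$. Let $R_i$ be the sum of $|C|^2$ over the components depending on $i$. By \eqref{eq:remainder} and the bound on occurrences,
\begin{equation}\label{eq:isolated}
 \E R_i=O(I),\qquad\Pr(i\text{ is not isolated})=O(\gamma I),
\end{equation}
with constants depending on $K$. For an isolated hidden node, consider its label together with the marks of the components depending on it. By \eqref{eq:factor} and (a), these collections are conditionally independent given $\mathcal R$, and independent of all other marks. Let $P^a$ and $P^b$ be the two possible distributions of the marks for one such node. They are product measures determined by $\mathcal R$.

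\paragraph{The error of one test.}
The common support $\Omega$ of $P^a$ and $P^b$ contains the zero vector. On $\Omega$, let $\Lambda=\log(P^a/P^b)$, and define
\[
 g(s)=-\log\sum_\Omega(P^a)^s(P^b)^{1-s}.
\]
Let $s$ maximize $g$ on $[0,1]$, and let $Q=e^{g(s)}(P^a)^s(P^b)^{1-s}$, a product probability measure on $\Omega$. Since $g'(s)=-\E_Q\Lambda$, this mean is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case $\min\{(1-s)\Lambda,-s\Lambda\}\ge-|\Lambda-\E_Q\Lambda|$. Jensen's inequality now gives, as in \cite{SGB},
\begin{equation}\label{eq:SGB}
 \sum_y\min(P^a,P^b)=e^{-g(s)}\,\E_Qe^{\min\{(1-s)\Lambda,-s\Lambda\}}
 \ge\exp\big(-\max g-\sqrt{\Var_Q\Lambda}\big).
\end{equation}
Every nonzero value of $p_T$ is at least $c_K^{|T|}$ for some $c_K>0$. A component $C$ therefore contributes $O(|C|)$ to $g$ and $O(|C|^2)$ to the variance. In particular, both $\max g$ and $\Var_Q\Lambda$ are $O(R_i)$.

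Suppose that $I\to\infty$. Then $\sqrt{\Var_Q\Lambda}=\op(I)$ by \eqref{eq:isolated}. By \eqref{eq:remainder}, the components whose rooted shape is not in $\cL$ contribute $\op(I)$ to $g$, uniformly in $s$. So do noninjective occurrences of members of $\cL$, whose expected number is $O(I/n_1)$.

Consider a component of shape $T\in\cL$ and pattern $x$, and put $u=t_T(a,x)$ and $v=t_T(b,x)$. If $u=v$, it contributes nothing by (b). Otherwise, some labeling consistent with $x$ makes $\cS$ positive on all edges. For large $K$ and every $y\ne(1,\dots,1)$, the two probabilities of $y$ are then at least $cK^{1-|T|}$, with $c$ independent of $K$, and they differ by at most $K^{-|T|}$. The probabilities of $(1,\dots,1)$ are $K^{-|T|}u$ and $K^{-|T|}v$. By \eqref{eq:h}, the contribution to $g(s)$ for $0<s<1$ is
\begin{equation}\label{eq:onecomp}
 -\log\Big(1-\sum_yh_s\big(p_T(y\mid a,x),p_T(y\mid b,x)\big)\Big)
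 \le K^{-|T|}\big(h_s(u,v)+C_0/K\big),
\end{equation}
where $C_0$ does not depend on $K$ or $s$.

The number of injective occurrences of $T$ rooted at $i$ with pattern $x$ is
\begin{equation}\label{eq:rooted}
 K^{|T|}\frac{w(T)}{n_k}\Pr(\xi'=x)+\op(I).
\end{equation}
Indeed, the first term is asymptotic to its mean. Maps sharing only the root give independent summands. Pairs of maps sharing a larger forest $F$ contribute $O(I^2n_k/w(F))$ to the variance. This is $o(I^2)$, because each subtree of $T$ has weight $\gtrsim n_kI$ and each further isolated vertex contributes a factor of at least $n_1$.

Each component accounts for $\aut(T)$ occurrences. Combining \eqref{eq:onecomp} and \eqref{eq:rooted}, and using the continuity of $g$, we get
\begin{equation}\label{eq:sharp}
 \max g+\sqrt{\Var_Q\Lambda}\le(1+C_1/K)I+\op(I),
\end{equation}
where $C_1$ does not depend on $K$.

\paragraph{Conclusion.}
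Call $i\in B$ \emph{good} if it is isolated and the left side of \eqref{eq:SGB} is at least $p$. If $I\to\infty$, take $p=e^{-(1+\eps/2)I}$ and $K$ large. By \eqref{eq:isolated} and \eqref{eq:sharp}, each node of $B$ is good with probability tending to one. So, with probability tending to one, at least $\pi_k(a)|B|/2$ nodes are good and hidden. If $I$ is bounded, \eqref{eq:isolated} gives the same conclusion with probability at least $1/2$, for sufficiently small constants $\gamma$ and $p$.

Condition on $\mathcal R$ in this event. Given also all marks, any estimator errs independently at the good hidden nodes, at each with probability at least the smaller of the two posterior probabilities. Given $\mathcal R$, these minima are independent and have means at least $p\min_c\pi_k(c)$. The number $Z$ of errors therefore satisfies $\E(e^{-Z}\mid\mathcal R)\le e^{-2c_1p|B|}$ for a constant $c_1>0$, and hence
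\[
 \Pr(Z\le c_1p|B|\mid\mathcal R)\le e^{-c_1p|B|}.
\]
In both cases $p|B|\to\infty$, since $(1+\eps/2)(1-\eps)<1$. Apply this bound to each of the $r_k!$ relabelings of the estimator. We obtain $\ell_k(\hat z)\ge c_1p\gamma/2$ with conditional probability tending to one. This is a positive constant when $I$ is bounded, and it eventually exceeds $e^{-(1+\eps)I}$ when $I\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:thr}
First suppose that all modes are noncritical. We claim that $I_k\to\infty$ if and only if $\rho\gg\rho_k^*$.

If $I_k\to\infty$, then $(\cP_k,\dots,\cP_d)$ is a plan. For labels in different classes of $\cP_l$, all subtrees of a leading witness $T$ have weight $\gg n_l$. This gives $\theta(T)\ll\rho$, and so $\rho_k^*\ll\rho$.

Conversely, let $\rho\gg\rho_k^*$. Along a subsequence, a fixed plan $\cQ$ attains \eqref{eq:threshold}. We show by downward induction that $\cP_l$ refines $\cQ_l$. Let $a,b$ lie in different classes of $\cQ_l$. Choose a tree $T$, possibly varying along the sequence, that separates them under $\cQ$ and has $\theta(T)\ll\rho$. By induction and the tower property, $T$ also separates them under $\cP$. So it contains a witness $W$, and
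\[
 w(W)/n_l\ge(\rho/\theta(T))^{|W|}\to\infty.
\]
Lemma~\ref{lem:trees}(iv) gives $I_l(a,b)\to\infty$. For $l=k$ this proves the claim.

For a general sequence, pass to a subsequence on which every $w(T)/n_l$ converges in $[0,\infty]$. Replace $\rho$ by $\rho/\omega$ in case (i) and by $\rho\omega$ in case (ii), where $\omega\to\infty$. By diagonalization, $\omega$ can grow so slowly that the density still vanishes, its relation to $\rho_k^*$ is preserved, and all limits $0$ and $\infty$ are preserved. The remaining limits become $0$ or $\infty$. Lemma~\ref{lem:trees}(iv) then shows, from mode $d$ down, that all modes are noncritical.

In case (i), the sparser model is obtained by setting entries to zero independently, which preserves \eqref{eq:model} and \eqref{eq:moments} with the new density. The claim and the conclusion of Section~\ref{sec:counts} give weak consistency. In case (ii), the original model is a binomial thinning of the denser one. The claim and Theorem~\ref{thm:rate}(iii) exclude weak consistency in the denser model, and hence in the original. \qed

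\appendix
\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

Let $r=\max_lr_l$. Let $T$ be a leading witness for $a,b$, and fix $x$ with $t_T(a,x)\ne t_T(b,x)$. Orient $T$ away from the root. The \emph{message} of a set of branches below a vertex $v$ of mode $l$ is the conditional mean of the product of $\cS$ over their edges, given $\zeta_v$ and the pattern $x$ on their other vertices. It is a vector in $\mathbb R^{r_l}$. Write $T_v$ for the union of all branches below $v$, and $f_v$ for its message. The nonzero number $t_T(a,x)-t_T(b,x)$ is a linear functional of $f_v$.

\paragraph{Branching.}
Suppose that $v$ has at least $r$ branches below it, with messages $g_1,g_2,\dots$ The $r+1$ pointwise products $1,g_1,g_1g_2,\dots,g_1\cdots g_r$ are linearly dependent, so one of them is a linear combination of shorter ones. By linearity, some branches can be deleted while the tree still separates. This contradicts minimality. Hence every vertex has fewer than $r$ branches below it.

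\paragraph{Depth.}
Suppose that a downward path passes through at least $(r+1)^d$ joints. Then it passes through $r+1$ joints of a common mode $l$ with no joint of smaller mode between them. Indeed, otherwise the smallest mode on the path splits it into at most $r+1$ segments, and induction on the number of modes bounds the number of joints by $(r+1)^d-1$.

The messages at these $r+1$ joints are linearly dependent. So one of them, $f_u$, is a linear combination of those further down. By linearity, replacing $T_u$ by $T_v$ for one such lower joint $v$ gives a separating tree $T'$. Let $R$ be the removed subtree, consisting of the edges of $T_u$ outside $T_v$.

We claim that $w(R)\ll n_l$. Let $R_0\subset R$ be the union of the $l$-pieces that contain an edge of the path from $u$ to $v$. These pieces are glued in mode $l$, and they are sensitive because $T$ is admissible. Thus $w(R_0)\ll n_l$ by \eqref{eq:glue} and \eqref{eq:light}. Deleting the edges of $R\setminus R_0$ from $T$ leaves a subtree $T''$, and $w(R)/w(R_0)=w(T)/w(T'')\lesssim1$ by Lemma~\ref{lem:trees}(ii). This proves the claim.

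Now $T'$ contains a witness $W$ for $a,b$. Since $T$ is minimal, $W$ uses an edge of $T_v$. Reinserting $R$ into $W$ gives a subtree $W^+$ of $T$, and
\[
 w(W)=w(W^+)\,\frac{n_l}{w(R)}\gg w(W^+)\gtrsim w(T).
\]
This contradicts the assumption that $T$ is leading.

The branching and the depth of $T$ are thus bounded, and so is its number of edges. By Lemma~\ref{lem:trees}(iv), truncating \eqref{eq:I} changes it only by a factor $1+o(1)$. Truncating \eqref{eq:threshold} can only increase it, so Theorem~\ref{thm:threshold}(i) persists. The proof of Theorem~\ref{thm:threshold}(ii) uses only the implication from $I_k\to\infty$ to $\rho\gg\rho_k^*$, and that implication involves only leading witnesses. \qed

\end{document}
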